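# Greedy Kernel Change-Point Detection: Sharp Localization Rate and Bounds on the Number of Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the greedy kernel change-point algorithm `gkCPD` of Truong, Oudre and Vayatis. For a fixed step signal with $K$ changes, $T$ samples and independent bounded noise, its first $K$ estimates are known to lie within $\mathcal O(\sqrt{T\ln T})$ samples of a change. We prove that they find every change with an error of $\mathcal O(\ln(2/\alpha))$ samples, with probability $1-\alpha$. The error stays bounded in probability if the noise is only integrable and piecewise stationary ergodic. For independent noise bounded by $M$, amplitudes at least $\kappa$ and spacings at least $\Delta$, we bound the error by a multiple of $(M/\kappa)^2(T/\Delta)^4\ln(K/\alpha)$, under an explicit signal-to-noise condition. The bound and the condition are sharp in the worst case when $K\ge4$, $\kappa\le M$, $T\ge8K\Delta$, $\Delta$ is large and $\alpha$ is small. We also analyze the iterations after the $K$-th. For fixed $\kappa/M$ and $\Delta=T^\vartheta$, an estimate is placed within $\Delta/4$ of every change after $K$ iterations if $\vartheta>4/5$, and after $\mathcal O(K)$ iterations if $\vartheta>1/2$. If $0<\vartheta<1/2$ and $K\ge2$ is fixed, the worst-case number is of order $T^{1-2\vartheta}\ln T$.**

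***Index Terms*—Change-point detection, greedy algorithms, kernel methods, localization rate.**

## I. Introduction

Long recordings are seldom stationary, and their analysis often starts by cutting them into homogeneous pieces. Kernel methods do this without a parametric model. The samples are mapped into a Hilbert space, where a change of distribution becomes a change of mean. The exact least-squares segmentation of $T$ samples with $K$ changes costs $\mathcal O(KT^2)$ operations [2]. The greedy algorithm `gkCPD` [1] lowers this cost to $\mathcal O(T^2+KT)$, but its known guarantee is much weaker than that of the exact method. This work determines how much of the gap is real.

### A. Problem Formulation

*1) Statistical Model:* Let $\Phi$ be the feature map of a kernel, with values in a separable Hilbert space $\mathcal H$. The mapped samples are
$$y_t=\Phi(x_t)=u_t+\varepsilon_t,\qquad t=1,\dots,T,$$
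where $\varepsilon$ is a noise and $u$ is deterministic and piecewise constant. The change-points of $u$ form the set $\mathcal T^\star=\{t_1<\dots<t_K\}$, with $K\ge1$. We put $t_0=0$ and $t_{K+1}=T$. The amplitudes are $\kappa_j=\|u_{t_j+1}-u_{t_j}\|$.

*2) Loss:* As in [1], $d(A|B)=\max_{b\in B}\min_{a\in A}|a-b|$. The Hausdorff distance $d_H(A,B)$ is the larger of $d(A|B)$ and $d(B|A)$, and is set to $T$ if one set is empty. The letters $c$ and $C$ denote positive numerical constants, which may change from one statement to the next.

### B. Related Work

Suppose that $u$ samples a fixed step function and that the noise is independent and bounded. Theorem 1 of [1] states that the output $\widehat{\mathcal T}$ of at most $K$ iterations satisfies, with probability at least $1-\alpha$,
$$\frac1T\,d(\mathcal T^\star|\widehat{\mathcal T})\le C'\sqrt{\frac{2\ln T+\ln(1/\alpha)}{T}},\tag{1}$$
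where $C'$ depends on the signal and the noise in an unspecified way. This bound does not exclude that one change is found twice and another is missed. We know of no sharper result for `gkCPD`.

For the exact penalized minimizer with a kernel bounded by $M^2$, Garreau and Arlot [3] obtain an error of order $K(M/\kappa)^2\ln(T/\alpha)$ samples. Here $\kappa$ is the least amplitude and $\Delta$ is the least spacing. They require $\kappa^2\Delta/M^2\gtrsim K^2\ln(T/\alpha)$, or $K\ln(T/\alpha)$ if $K$ is known. The same estimator is studied under $m$-dependence in [4]. For scalar Gaussian signals, the optimal Hausdorff error is of order $\ln(K+1)/\kappa^2$ at unit variance, and multiscale methods attain it [5], [6]. For general ergodic series, consistent methods without rates are given in [7].

Binary segmentation is the closest sequential method. Its analysis rests on the fact that the noiseless CUSUM statistic peaks at a change-point [8]. Bai [9] obtained errors bounded in probability for a fixed number of scalar changes, and functional data are treated in [10]. Fryzlewicz [11] showed by example that neighbouring changes can mask each other. These results do not cover `gkCPD`: binary segmentation renormalizes its statistic on each segment, whereas `gkCPD` keeps one global weight. Finally, an orthogonal greedy pass is used as a screening step for autoregressive models in [12].

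### C. Contributions

We replace the right-hand side of (1) by a multiple of $\ln(2/\alpha)/T$, and $d$ by $d_H$, without altering the algorithm (Section III). In this setting, the guarantee is also better, by a factor $\ln T$, than that of [3] for the exact method. It follows from a finite-sample bound in which all parameters are explicit. Matching worst-case lower bounds are given for $K\ge4$, in the range stated in Section IV.

We then extend the analysis beyond $K$ iterations, with no spacing assumption (Section V). After a known type of post-processing, this yields a kernel estimator whose guarantee improves on [3] in both the condition and the error. Proofs are in the appendices.

## II. The Greedy Approach

### A. Knots and Scores

We call *knots* the indexes $0$ and $T$ and the estimates already produced. The residual $\hat r$ is obtained by subtracting from $y$ its empirical mean between consecutive knots. Put
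$$R_t=\sum_{s\le t}\hat r_s,\qquad w(t)=\sqrt{t(T-t)/T}.$$
By [1, Eq. (11)], an iteration of `gkCPD` adds to the knots a maximizer of $\|R_t\|/w(t)$ over the integers $0<t<T$. Ties are broken by any fixed rule. The maximum $\hat\lambda$ is the *score* of the iteration, and the algorithm halts if it is zero. The set of the first $k$ estimates is $\widehat{\mathcal T}^{(k)}$.

### B. Complexity and Stopping Criterion

Once the cumulative Gram matrix is computed, an iteration costs $\mathcal O(T)$ operations [1]. We either stop after $K$ iterations, or use a *threshold* $\lambda>0$. In the second case, the algorithm stops at the first score $\hat\lambda\le\lambda$ and discards the corresponding estimate. This differs from rule (17) of [1], which thresholds the gain after projection and is not studied here.

## III. Theoretical Analysis

*1) Technical Assumptions:* The noise assumption is that of [1]. The signal may depend on $T$.

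**Assumption 1:** The $\varepsilon_t$ are independent and centered, and $\|\varepsilon_t\|\le M$ almost surely.

**Assumption 2:** All amplitudes satisfy $\kappa_j\ge\kappa>0$, and $t_{j+1}-t_j\ge\Delta>0$ for $0\le j\le K$.

Amplitudes are not bounded from above. We write
$$\rho=T/\Delta\ge2,\qquad \mathcal E=\kappa^2\Delta/M^2 .$$

*2) Main Result:*

**Theorem 1:** Let Assumptions 1 and 2 hold, let $\alpha\in(0,1)$ and put $L=\ln(32K/\alpha)$. Suppose that
$$\mathcal E\ge2\cdot10^5\,\big(\rho^4L+\rho\ln\ln(8T)\big).\tag{2}$$
Then, with probability at least $1-\alpha$, both of the following hold.

(a) The first $K$ estimates, sorted as $\hat t_1<\dots<\hat t_K$, satisfy
$$|\hat t_j-t_j|\le5000\,\frac{M^2}{\kappa_j^2}\,\rho^4L\qquad(1\le j\le K).\tag{3}$$

(b) The first $K$ scores are larger than $\lambda_*=\kappa\Delta/(5\sqrt T)$, and the next one is smaller.

The numerical constants are not optimized. We now return to the setting of [1].

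**Corollary 1:** Let $u_t=f(t/T)$, where $f$ is a fixed step function with $K$ nonzero jumps in $(0,1)$. Let $T$ be large enough for $u$ to have $K$ changes.

(a) Under Assumption 1, there is a constant $C_f$, depending only on $f$ and $M$, such that for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\frac1T\,d_H\big(\mathcal T^\star,\widehat{\mathcal T}^{(K)}\big)\le C_f\,\frac{\ln(2/\alpha)}{T}.$$

(b) Suppose instead that, on each segment, the noise is a stretch of a stationary ergodic sequence that is centered and Bochner integrable, and whose law does not depend on $T$. Then $d_H(\mathcal T^\star,\widehat{\mathcal T}^{(K)})$ is bounded in probability as $T\to\infty$.

Part (a) implies (1) for every $k\le K$, since $\widehat{\mathcal T}^{(k)}\subset\widehat{\mathcal T}^{(K)}$. Part (b) needs no mixing condition and no second moment.

In the setting of (a), $K$ need not be known. Any threshold with $\ln\ln T\ll\lambda^2\ll T$ stops after exactly $K$ estimates, with probability tending to one. To see this, apply Theorem 1(b) with $\kappa=5\lambda\sqrt T/\Delta$, which is a valid lower bound on the amplitudes for large $T$.

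## IV. Special Case of the Linear Kernel

The factor $\rho^4$ and both terms of (2) are needed, already for scalar signals. The *sign model* consists of the linear kernel on $\mathbb R$ and independent $\varepsilon_t$ that are uniform on $\{-M,M\}$.

**Theorem 2:** Consider the sign model. Let $K\ge4$, let $\Delta\ge C$ be an integer, and let $T\ge8K\Delta$ and $0<\kappa\le M$.

(a) For every $0<\alpha\le\min(1/2,cK)$, there is a signal with $K$ changes that satisfies Assumption 2 and for which, with probability at least $\alpha$,
$$d_H\big(\mathcal T^\star,\widehat{\mathcal T}^{(K)}\big)\ge c\min\Big\{\Delta,\ \frac{M^2}{\kappa^2}\,\rho^4\ln\frac K\alpha\Big\}.$$

(b) If $\mathcal E\le c\rho\ln\ln T$, there is such a signal for which $d_H(\mathcal T^\star,\widehat{\mathcal T}^{(K)})\ge\Delta$ with probability at least $1/2$.

In this range, the worst-case error is therefore of order (3) when (2) holds. It is at least of order $\Delta$ when (2) fails by a large enough constant factor.

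The exponent 4 comes from the curvature of $w$. The noiseless criterion can be almost constant between two neighbouring changes. Only the concavity of $w$ then pushes the estimate towards a change, with a drift of order $\kappa/\rho^2$ per sample. The signal used in (a) also contains some very large jumps, which isolate many such plateaus.

## V. Iterations Beyond the Number of Changes

### A. Upper Bound

When (2) fails, some early iterations may be wasted, and the later ones still carry information. Let $N_\lambda$ be the number of estimates returned with threshold $\lambda$.

**Theorem 3:** Let Assumption 1 hold, let $u$ be any signal with $K$ changes, and let $\lambda>0$. Put $Q=(M/\lambda)^2\ln(2+\lambda^2T/M^2)$.

(a) We have
$$\mathbb E N_\lambda\le C\Big[Q+K\ln\Big(2+\frac{\ln T}{\ln(2+K/Q)}\Big)\Big].\tag{4}$$

(b) Let $\alpha\in(0,1)$ and
$$r_j=\frac{4\lambda\sqrt T}{\kappa_j}+\frac{32M^2\ln(4K/\alpha)}{\kappa_j^2}.$$
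With probability at least $1-\alpha$, every $t_j$ with $r_j\le\min(t_j-t_{j-1},t_{j+1}-t_j)$ is at distance less than $r_j$ from a returned estimate.

Part (b) holds whatever the amplitudes of the other changes. We say that the changes are *screened* once each has an estimate within $\Delta/4$. Under Assumption 2, the threshold $\lambda=\kappa\Delta/(32\sqrt T)$ screens them with probability at least $1-\alpha$ as soon as $\mathcal E\ge256\ln(4K/\alpha)$. For this threshold, $Q$ is of the order of
$$Q_*=\frac{\rho}{\mathcal E}\,\ln\Big(2+\frac{\kappa\Delta}{M}\Big).$$

### B. Lower Bound

**Theorem 4:** Consider the sign model. Let $K\ge2$, let $\Delta\ge1$ be an integer, and let $T\ge8K\Delta$ and $1\le\mathcal E\le c\rho$. There is a signal with $K$ changes that satisfies Assumption 2 and for which, with probability at least $1/2$, screening takes at least $c(K+Q_*)$ iterations.

### C. From Screening to Segmentation

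The surplus estimates can be removed as follows. Steps 2 and 3 adapt the post-processing of Verzelen *et al.* [5] and the local re-estimation of [9], [11]. Write $\bar y_{a..b}$ for the mean of $y_{a+1},\dots,y_b$, and put $\nu^2=2M^2\ln(12T^2/\alpha)$.

1. Run `gkCPD` with threshold $\lambda$.
2. Consider the windows $(t-r,t+r)\subset(0,T)$, where $t$ is an estimate and $r\in\{1,2,4,\dots\}$. Call a window *significant* if $\sqrt r\,\|\bar y_{t-r..t}-\bar y_{t..t+r}\|>2\nu$. Scan the significant windows by increasing $r$, and keep each one that is disjoint from those already kept. Let $z_1<z_2<\cdots$ be their centers.
3. Let $h$ be the integer part of half the smallest gap in $\{0,z_1,z_2,\dots,T\}$. Let $\tilde t_j$ be the first `gkCPD` estimate on the sub-signal indexed by $(z_j-h,z_j+h]$.

**Corollary 2:** Let Assumptions 1 and 2 hold, with $\Delta\ge32$ and $\mathcal E\ge C\ln(T/\alpha)$, and let $0<\lambda\le\kappa\Delta/(256\sqrt T)$. With probability at least $1-\alpha$, the procedure returns exactly $K$ points, and $|\tilde t_j-t_j|\le C(M/\kappa_j)^2\ln(12K/\alpha)$ for all $j$.

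The choice $\lambda=M/\sqrt T$ is always admissible here, and even $T-1$ iterations cost only $\mathcal O(T^2)$. Compared with [3], the condition loses a factor $K^2$, and $K\ln T$ becomes $\ln(K+1)$ in the error. For scalar signals, the corollary does not improve on [5].

## VI. Discussion

### A. Three Regimes of Spacing

Fix $\kappa/M\le1$, and let $\Delta$ be of order $T^\vartheta$ with $0<\vartheta<1$. Then $Q_*$ is of order $T^{1-2\vartheta}\ln T$. The table gives the worst-case number of iterations needed for screening. Upper bounds hold with high probability, and lower bounds with probability bounded away from zero.

| Spacing | Iterations | Source |
|---|---|---|
| $\vartheta>4/5$ | exactly $K$ | Theorem 1 |
| $1/2<\vartheta\le4/5$ | $\mathcal O_P(K)$ | Theorem 3 |
| $\vartheta<1/2$, fixed $K\ge2$ | of order $T^{1-2\vartheta}\ln T$ | Theorems 3 and 4 |

If $\vartheta<4/5$, $K\ge4$ and $T\ge8K\Delta$, Theorem 2 shows that $K$ iterations can leave an error of order $\Delta$. The exponent $4/5$ is thus critical for consistency in $K$ iterations.

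### B. What Is Not Settled

The logarithm that multiplies $K$ in (4) is at most of order $\ln\ln(8T)$, and it is bounded when $K/Q$ exceeds a fixed power of $T$. We do not prove that it is needed in the remaining cases. We also give no lower bound involving $Q_*$ when $\mathcal E>c\rho$.

## VII. Conclusion

For a fixed step signal, `gkCPD` locates every change at rate $1/T$, under the assumptions of [1] and also under ergodic noise. The price of greediness appears when the changes get closer. In the range of Theorem 2, it is exactly a factor $(T/\Delta)^4$ in the worst-case error after $K$ iterations. Under a logarithmic signal-to-noise condition, further iterations and a local post-processing remove this factor.

## Appendix A: Three Lemmas

Let $S$, $U$ and $W$ be the partial sums of $y$, $u$ and $\varepsilon$. These sums and $R$ are extended to $[0,T]$ by linear interpolation. The function $R$ vanishes at the knots, and $S-R$ is affine between consecutive knots. As the norm is convex and $w$ is concave, $\|R_s\|\le\hat\lambda w(s)$ for every real $s\in[0,T]$. Direct computation gives
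$$w\le\frac{\sqrt T}2,\qquad\frac{w'(t)}{w(t)}=\frac1{2t}-\frac1{2(T-t)},\qquad w''=-\frac1{4w^3}.$$

For $p<t<q$ and $r>0$, define
$$DF(p,t,q)=\frac{F_t-F_p}{t-p}-\frac{F_q-F_t}{q-t},\qquad\nabla F(t,r)=2F_t-F_{t-r}-F_{t+r}.$$
Both vanish on affine functions, and $\nabla F(t,r)=rDF(t-r,t,t+r)$. If $(t-r,t+r)$ contains no change other than possibly $t_j$, then $\|\nabla U(t,r)\|=\kappa_j(r-|t-t_j|)_+$.

**Lemma 1:** Consider any set of knots, with score $\hat\lambda$.

(a) If $(s-r,s+r)\subset(0,T)$ contains no knot, then $\|\nabla S(s,r)\|\le4\hat\lambda w(s)$.

Now let $\hat\lambda>0$, let $t$ be a maximizer, and let $a<t<b$ be the neighbouring knots. Let $a\le p<t<q\le b$.

(b) $\|DS(p,t,q)\|\ge\hat\lambda(q-p)/T^{3/2}$.

(c) If $p=a$, then $\|DS(p,t,q)\|\ge\frac12\hat\lambda w(t)\big(\frac1{t-a}+\frac1{T-t}\big)$. The mirror inequality holds if $q=b$. In particular, the *gap* $x=\min(t-a,b-t)$ satisfies
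$$\|\nabla S(t,x)\|\ge\hat\lambda w(t)/2.\tag{5}$$

*Proof:* For (a), note that $\nabla S=\nabla R$ and $w(s-r)+w(s+r)\le2w(s)$.

Next, put $\phi(s)=\langle R_s,R_t\rangle/\|R_t\|$. Then $\phi\le\hat\lambda w$, with equality at $t$. Hence $\|DS\|=\|DR\|\ge D\phi\ge\hat\lambda Dw$. For some $\xi\in(p,q)$, we have $Dw=-(q-p)w''(\xi)/2\ge(q-p)/T^{3/2}$. This proves (b).

If $p=a$, then $\phi(p)=0$, and concavity of $w$ gives $D\phi\ge\hat\lambda\big(w(t)/(t-a)-w'(t)\big)$. The formula for $w'/w$ and the inequality $t\ge t-a$ give (c). ∎

For an integer $z\in[0,T]$ and a real $r>0$, let
$$\Gamma(z,r)=\max_{s\in[0,T]}\frac{\|W_s-W_z\|}{|s-z|+r}.$$
The next bound uses the supermartingale of Pinelis [13]. Maximal inequalities anchored at the change-points also underlie [9].

**Lemma 2:** Under Assumption 1, $\mathbb P(\Gamma(z,r)>\gamma)\le4\exp(-2\gamma^2r/M^2)$ for all $\gamma>0$.

*Proof:* Put $\theta=2\gamma/M^2$ and fix $v\in\mathcal H$. The variable $\|v\|^2+M^2+2\langle v,\varepsilon_t\rangle$ dominates $\|v+\varepsilon_t\|^2$. It lies in $[(\|v\|-M)^2,(\|v\|+M)^2]$, and its mean is the midpoint of this interval. Since $s\mapsto\cosh(\theta\sqrt s)$ is convex and increasing,
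$$\mathbb E\cosh(\theta\|v+\varepsilon_t\|)\le\cosh(\theta\|v\|)\cosh(\theta M)\le\cosh(\theta\|v\|)\,e^{\theta\gamma}.$$
So $e^{-n\theta\gamma}\cosh(\theta\|W_{z+n}-W_z\|)$ is a positive supermartingale started at 1. It exceeds $e^{\theta\gamma r}/2$ whenever $\|W_{z+n}-W_z\|>\gamma(n+r)$. By the maximal inequality, this happens for some $n$ with probability at most $2e^{-\theta\gamma r}$. The same holds to the left of $z$. Non-integer $s$ are covered by convexity of the norm. ∎

**Lemma 3:** Let $Z$ be a sum of $n$ independent fair signs. Then $\mathbb P(Z\ge\sqrt{n/2})\ge1/24$. Moreover, $\mathbb P(Z\ge x)\ge24^{-\lceil4x^2/n\rceil}$ for $0<x\le n$.

*Proof:* The first claim follows from the Paley–Zygmund inequality for $Z^2$, the bound $\mathbb EZ^4\le3n^2$, and symmetry.

Let $k=\lceil4x^2/n\rceil$. If $k>n$, use $\mathbb P(Z=n)=2^{-n}$. Otherwise, split the signs into $k$ groups of size at least $n/(2k)$ and apply the first claim to each group. This gives $Z\ge\sqrt{kn}/2\ge x$ with probability at least $24^{-k}$. ∎

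## Appendix B: Proofs of Theorem 1 and Corollary 1

The core of the argument is deterministic. For $1\le j\le K$, put
$$\lambda_j=\frac{\kappa_j\Delta}{10\,w(t_j)}\ge\lambda_*,\qquad\gamma_j=\frac{\lambda_j\Delta}{20\,T^{3/2}}\ge\frac{\kappa_j}{100\rho^2},\qquad\gamma_*=\frac{\lambda_*\Delta}{20\,T^{3/2}}=\frac{\kappa}{100\rho^2}.$$

**Proposition 1:** Let Assumption 2 hold, and let $0\le e_j\le\lambda_*\Delta/(40\lambda_j)$. Suppose the following, where $s$ in (N1) and (N2) ranges over the segments adjacent to $t_j$.

- (N1) $\|W_s-W_{t_j}\|\le\gamma_j(|s-t_j|+e_j)$ for $1\le j\le K$.
- (N2) $\|W_s-W_{t_j}\|\le\gamma_*(|s-t_j|+\Delta/8)$ for $0\le j\le K+1$.
- (N3) $\max(\|W_s\|,\|W_T-W_{T-s}\|)\le\lambda_*\sqrt s/8$ for all integers $1\le s\le\Delta$.

Then $|\hat t_j-t_j|\le e_j$ for all $j$. The first $K$ scores exceed $\lambda_*$, and the next one is smaller than $\lambda_*$.

*Proof:* We have $e_j\le\Delta/40$, $w(t_j)^2\ge\Delta/2$ and $T\ge2\Delta$. The definitions then give
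$$\kappa_je_j\le\frac{\lambda_*w(t_j)}4,\qquad\gamma_j\Delta\le\frac{\lambda_jw(t_j)}{40},\qquad\gamma_*\Delta\le\frac{\lambda_*w(t_j)}{40}.\tag{6}$$

We argue by induction. Suppose that each earlier estimate is within $e_j$ of some $t_j$, with distinct values of $j$. Call these $t_j$ *found*, as well as $t_0$ and $t_{K+1}$. Let $\hat\lambda$ be the current score.

*Step 1: if $t_j$ is not found, then $\hat\lambda>\lambda_j$.* No knot is within $\Delta/2$ of $t_j$. We have $\|\nabla U(t_j,\Delta/2)\|=5\lambda_jw(t_j)$. By (N1) and (6),
$$\|\nabla W(t_j,\Delta/2)\|\le2\gamma_j\Delta\le\lambda_jw(t_j)/20.$$
Lemma 1(a) gives the claim.

In the next two steps, we assume $\hat\lambda\ge\lambda_*$. Let $t$ be the new estimate, $x$ its gap, and $a<t<b$ its neighbouring knots.

*Step 2: $t$ is farther than $\Delta/4$ from every found point.* Suppose that $|t-t_j|\le\Delta/4$ for a found $t_j$ with $1\le j\le K$. Then $x\le|t-t_j|+e_j$, so $[t-x,t+x]$ lies within $5\Delta/8$ of $t_j$. By (N2) and (6),
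$$\|\nabla S(t,x)\|\le\kappa_je_j+3\gamma_*\Delta\le0.325\,\lambda_*w(t_j).$$
Since $w(t)^2\ge\frac34w(t_j)^2$, inequality (5) bounds the left side from below by $0.43\,\lambda_*w(t_j)$. This is a contradiction.

Suppose now that $t\le\Delta/4$. Then $x=t$, and (N3) gives
$$\|\nabla S(t,t)\|=\|2W_t-W_{2t}\|\le0.43\,\lambda_*\sqrt t.$$
Since $w(t)^2\ge7t/8$, inequality (5) gives the lower bound $0.46\,\lambda_*\sqrt t$, again a contradiction. The right end is symmetric.

*Step 3: $t$ is within $e_i$ of some $t_i$ that is not found.* Suppose not. By Step 2, $t_j<t<t_{j+1}$ for some $j$. Put
$$p=\max(a,t_j),\qquad q=\min(b,t_{j+1}),\qquad\hat\gamma=\frac{\hat\lambda\Delta}{20\,T^{3/2}}.$$

- If $t_j$ is not found, then $p=t_j$ by Step 2, and $t-p>e_j$. By (N1) and Step 1, $\|W_t-W_p\|\le2\gamma_j(t-p)\le2\hat\gamma(t-p)$.
- If $t_j$ is found, then $p-t_j\le\Delta/40$ and $t-p>9\Delta/40$. By (N2), $\|W_t-W_p\|\le\gamma_*(t-p+12\Delta/40)\le3\hat\gamma(t-p)$.

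The same bounds hold on the side of $q$. As $U$ is affine on $[p,q]$, we get $\|DS(p,t,q)\|\le6\hat\gamma=0.3\,\hat\lambda\Delta/T^{3/2}$. But $q-p\ge0.95\,\Delta$, which contradicts Lemma 1(b).

While some change is not found, Step 1 gives $\hat\lambda>\lambda_*$, and Step 3 extends the induction. Once all changes are found, the conclusion of Step 3 is impossible, so $\hat\lambda<\lambda_*$. ∎

*Proof of Theorem 1:* Take $e_j=M^2L/(2\gamma_j^2)$, which is at most the right side of (3). Let $e_*=M^2L/(2\gamma_*^2)$. Condition (2) gives $e_*\le\Delta/40$. Hence
$$e_j=e_*(\lambda_*/\lambda_j)^2\le\lambda_*\Delta/(40\lambda_j).$$
By Lemma 2, (N1) or (N2) fails with probability at most $4(2K+2)e^{-L}\le\alpha/2$.

For $2^i\le s\le2^{i+1}$, we have $\|W_s\|\le3\,\Gamma(0,2^i)\sqrt{2^{i-1}s}$, and similarly at the right end. By Lemma 2, (N3) fails with probability at most
$$8(1+\log_2T)\,e^{-\lambda_*^2/(144M^2)}=8(1+\log_2T)\,e^{-\mathcal E/(3600\rho)}.$$
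By (2), this is at most $\alpha/2$. Proposition 1 concludes the proof. ∎

*Proof of Corollary 1:* Assumption 2 holds with constants $\kappa$ and $\rho$ that depend only on $f$.

(a) If (2) holds, apply (3). Otherwise, $T$ is at most a constant multiple of $\ln(2/\alpha)+\ln\ln(8T)$, and hence of $\ln(2/\alpha)$. The trivial bound $d_H\le T$ is then enough.

(b) For a stationary ergodic sequence that is centered and Bochner integrable, the averages tend to zero in norm almost surely [14]. This holds in both directions of time. So for each $\alpha$ there is a number $b_0$, independent of $T$, such that with probability at least $1-\alpha$,
$$\|W_s-W_{t_j}\|\le\gamma_*|s-t_j|+b_0$$
for all $0\le j\le K+1$ and all $s$ in the segments adjacent to $t_j$.

Take $e_j=b_0/\gamma_*$. The ratios $\lambda_*/\lambda_j$ are bounded away from zero. For large $T$, the bound on $e_j$ therefore holds, as do (N1) and (N2). So does (N3), because $\gamma_*s+b_0\le(\gamma_*\sqrt T+b_0)\sqrt s$ and $\gamma_*\sqrt T\le\lambda_*/40$, with $\lambda_*\to\infty$. Proposition 1 gives $d_H\le b_0/\gamma_*$. ∎

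## Appendix C: Proof of Theorem 2

In all lower bounds, the changes are at $t_j=\lceil T/2\rceil+(j-1)\Delta\in[T/2,5T/8]$. On $[T/4,3T/4]$,
$$0.43\sqrt T\le w\le0.5\sqrt T,\qquad|w'|\le0.6\,T^{-1/2},\qquad|w''|\le4\,T^{-3/2}.\tag{7}$$

### A. Part (a)

*Parameters.* Let $\ell=\ln(K/\alpha)$. We take $c$ so small that $\ell\ge8000$, and $C\ge144\cdot10^4$. Note that $\rho\ge32$. Put
$$g_0=\frac{6\kappa}{\rho^2},\qquad m=\Big\lfloor\min\Big\{\frac{\Delta}{10^4},\frac{M^2\ell}{2000\,g_0^2}\Big\}\Big\rfloor,\qquad g=\max\Big\{g_0,\frac{2M}{\sqrt m}\Big\},\qquad\theta=\frac{g^2m}{M^2}.$$
Then $m\ge144$, $6g\le M$ and $4\le\theta\le\ell/2000$. It suffices to prove that $d_H>m$ with probability at least $\alpha$.

*The signal.* Form $B=\lfloor(K-1)/3\rfloor\ge K/6$ blocks $[t_{3i-2},t_{3i+1}]$. Call $t_{3i-1}$ and $t_{3i}$ *inner* changes, for $1\le i\le B$, and call the other changes *separators*. Put $\mu=gT^{3/2}/(2\Delta)$.

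Let $V$ be the continuous function that is affine on each $[t_j,t_{j+1}]$, equals $\mu w$ at the inner changes, and vanishes at all other $t_j$. Let $u^0$ be a step signal whose changes are exactly the separators. Define
$$u_t=Hu^0_t+V_t-V_{t-1},$$
with $H$ large. By (7), each inner amplitude is at least $0.36\,\mu\sqrt T/\Delta\ge g\rho^2/6\ge\kappa$. The other amplitudes exceed $\kappa$ when $H$ is large.

*The separators are selected first.* Consider the noiseless signal $u^0$, with a proper subset of the separators as estimates. The score is positive. By Lemma 1(b) with $p=t-1$ and $q=t+1$, every maximizer is a new separator. There are finitely many such subsets, and $y/H\to u^0$ uniformly over all values of the noise. So for large $H$, the first $K-2B$ iterations return exactly the separators.

After these iterations, on a block $[s,s+3\Delta]$, we have $R=V+\beta$, where
$$\beta_t=W_t-W_s-\frac{t-s}{3\Delta}(W_{s+3\Delta}-W_s).$$
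Put $F=(V+\beta)/w$, $p=s+\Delta$ and $q=s+2\Delta$. Call the block *bad* if no maximizer of $|F|$ on it lies within $m$ of $p$ or $q$.

If $d_H\le m$, the $K$ estimates are matched one-to-one with the changes. Each block then receives an estimate, and the first one it receives maximizes $|F|$ on that block. Hence one bad block forces $d_H>m$.

*A sufficient event.* Suppose that:

1. $|W_t-W_s|\le g\Delta$ throughout the block;
2. $W_{p+2m}-W_{p+m}\ge6gm$, and $|W_t-W_{p+m}|\le gm$ whenever $|t-p|\le m$;
3. $W_{q-2m}-W_{q-m}\ge6gm$, and $|W_t-W_{q-m}|\le gm$ whenever $|t-q|\le m$.

Let $|t-p|\le m$ and $t'=p+2m$. Conditions 1 and 2 give $|\beta_t|\le2g\Delta$ and $\beta_{t'}\ge\beta_t+4gm$. Also $V_t\ge0.1\,g\rho^2\Delta\ge2g\Delta$, so $F(t)\ge0$.

By concavity, $V\le\mu w$. By (7), $\mu w(t')-V_{t'}\le2gm$ and $|w(t')/w(t)-1|\le5m/T$. Therefore
$$w(t')\big(F(t)-\mu\big)\le\beta_t+\frac{10gm}{\rho}<\beta_t+2gm\le w(t')\big(F(t')-\mu\big).$$
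So $t$ does not maximize $|F|$. Condition 3 gives the same conclusion near $q$, and the block is bad.

*Its probability.* Conditions 2 and 3 consist of four independent events. By Lemma 3, each of the two rises has probability at least $24^{-145\theta}$. By Kolmogorov's inequality, each of the two other events has probability at least $1-2/\theta\ge1/2$. All four hold with probability at least $2e^{-1000\theta}$.

By Hoeffding's maximal inequality, condition 1 fails with probability at most $2e^{-\theta\Delta/(6m)}\le e^{-1000\theta}$. So a block is bad with probability at least $e^{-1000\theta}\ge\sqrt{\alpha/K}$.

The blocks are independent, and $B\sqrt{\alpha/K}\ge2\alpha$ because $K/\alpha\ge144$. Some block is therefore bad with probability at least $1-e^{-2\alpha}\ge\alpha$. ∎

### B. Part (b)

We use the *alternating signal*: $u=(-1)^{j-1}\kappa$ on $(t_j,t_{j+1}]$ for $1\le j<K$, and $u=0$ elsewhere. It satisfies $0\le U\le\kappa\Delta$. We show that the first estimate is attracted by the noise near an end point, an effect known from [15].

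By Kolmogorov's inequality, $\max|W|\le2M\sqrt T$ with probability at least $3/4$. At the first iteration, we then have
$$|R_t|/w(t)\le3M\sqrt{\mathcal E/\rho}+10M\qquad\text{on }[T/4,3T/4].$$

Let $k=\lfloor\frac12\log_{24}\ln T\rfloor$, and consider the windows $(2^i,2^{i+1})$ with $\sqrt T\le2^i\le T/4$. On each one, $\nabla S/M$ is a sum of $2^i$ fair signs. By Lemma 3, it is at least $\sqrt{k2^i}/2$ with probability at least $(\ln T)^{-1/2}$. There are at least $\frac12\log_2T-3$ windows, and they are independent. For large $T$, one of them succeeds with probability at least $3/4$, and Lemma 1(a) then gives $\hat\lambda\ge M\sqrt k/12$.

If $c$ is small and $C$ is large, this exceeds the bound on $[T/4,3T/4]$. The first estimate then falls outside that interval, at distance at least $T/8\ge\Delta$ from every change. ∎

## Appendix D: Proof of Theorem 3

### A. Part (a)

Put $A=M^2/\lambda^2$ and $\eta=1/(4+2K/Q)$. We use the elementary bound
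$$\sum_{i\ge0}\min(T2^{-i},A')\le CA'\ln(2+T/A')\qquad(A'>0).\tag{8}$$

Consider an iteration with score larger than $\lambda$, estimate $t$ and neighbouring knots $a<t<b$. At most $K$ such iterations have $t\in\mathcal T^\star$. At most $K-1$ others place $t$ in a closed segment $[t_j,t_{j+1}]$ that contains no knot yet. We count the remaining ones.

For these, $t_j<t<t_{j+1}$ for some $j$. Put
$$p=\max(a,t_j),\qquad q=\min(b,t_{j+1}),\qquad r=\min(t-p,q-t).$$
At least one of $p=a$ and $q=b$ holds. Let $X$ be the minimum of $t$, of $T-t$, and of the distances from $t$ to the knots in $[t_j,t_{j+1}]$. Since $U$ is affine on $[p,q]$, Lemma 1(c) gives $\|DW(p,t,q)\|>\lambda w(t)/(2X)$.

The *scale* of $t$ is the integer $i\ge0$ with $2^i\le r<2^{i+1}$. Let $z\in[0,T]$ be an integer with $|z-t|\le r$. For $s\in\{p,q\}$,
$$\|W_s-W_t\|\le\Gamma(z,2^i)(|s-t|+4r)\le5\,\Gamma(z,2^i)\,|s-t|.$$
Therefore
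$$\Gamma(z,2^i)>\frac{\lambda w(t)}{20X}.\tag{9}$$

An estimate of scale $i$ is at distance at least $2^i$ from all earlier knots. So each interval $[l2^i,(l+1)2^i)$ contains at most one estimate of scale $i$, and none if $l=0$. If $t\le T/2$ lies in this interval, then $w(t)^2\ge l2^{i-1}$. For the first two types below, we count the estimates with $t\le T/2$; the other half is symmetric.

*Type 1: $r\ge\eta w(t)^2/A$.* This forces $l<4A/\eta$. So there are at most $\min(T2^{-i},4A/\eta)$ such estimates of scale $i$. By (8), their total number is at most $CQ/\eta=C(4Q+2K)$.

*Type 2: $X\le2r$.* Apply (9) with $z=l2^i$. It gives
$$\Gamma(l2^i,2^i)>\frac{\lambda\sqrt{l2^{i-1}}}{80\cdot2^i}.$$
By Lemma 2, this event has probability at most $4e^{-l/(6400A)}$. Summing over $l\ge1$, the expected number of such estimates of scale $i$ is at most $\min(T2^{-i},25600A)$. By (8), the expected total is at most $CQ$.

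*Type 3: all other estimates.* Here $X>2r$. The nearer of $p$ and $q$ is then not a knot, so it is a true change. Fix a change $t_j$ and a side, say the left. Let $t_j-d_1,\ t_j-d_2,\dots$ be the estimates of type 3 that are attached to it in this way, in order of selection.

For each of them, $t$ and $T-t$ exceed $2r$. Hence $w(t_j)^2/2\le w(t)^2\le2w(t_j)^2$. As these estimates are not of type 1,
$$\zeta_k:=\frac{Ad_k}{w(t_j)^2}<2\eta\le\frac12.$$

When $t=t_j-d_{k+1}$ is selected, $(t,t_j]$ contains no knot. So the knot $t_j-d_k$ lies to the left of $t$, in the same segment, and
$$2d_{k+1}<X\le d_k-d_{k+1}.$$
In particular, the $d_k$ have distinct scales. Let $i$ be the scale of $t$. Then (9) with $z=t_j$ gives
$$\frac{2^i\,\Gamma(t_j,2^i)^2}{M^2}>\frac{\zeta_{k+1}}{1600\,\zeta_k^2}.\tag{10}$$

Call the step from $k$ to $k+1$ *slow* if $\zeta_{k+1}>\zeta_k^{3/2}$, and *fast* otherwise. Put $\omega_i=w(t_j)^2/(A2^{i+1})$. At a slow step, $1<\omega_i<1/\zeta_{k+1}$, and the right side of (10) exceeds $\omega_i^{1/3}/1600$. By Lemma 2, the expected number of slow steps is at most
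$$\sum_{i:\ \omega_i>1}4\exp(-\omega_i^{1/3}/800)\le C,$$
because the $\omega_i$ form a geometric sequence of ratio $1/2$.

The sequence $\ln(1/\zeta_k)$ is increasing. It starts above $\ln(2+K/Q)$ and grows by at most $\ln T$ in total. Each fast step multiplies it by at least $3/2$. So the number of fast steps is at most
$$\log_{3/2}\Big(1+\frac{\ln T}{\ln(2+K/Q)}\Big).$$
Summing over the $2K$ choices of change and side proves (4). ∎

### B. Part (b)

By Lemma 2, with probability at least $1-\alpha$, we have $\Gamma(t_j,r_j)\le\kappa_j/8$ for all $j$. On this event, $\|\nabla W(t_j,r_j)\|\le\kappa_jr_j/2$ for every $j$ considered in the statement.

Suppose that $(t_j-r_j,t_j+r_j)$ contains no knot when the algorithm stops. The score is then at most $\lambda$, and Lemma 1(a) gives
$$\kappa_jr_j/2\le4\lambda w(t_j)\le2\lambda\sqrt T.$$
This contradicts the definition of $r_j$. ∎

## Appendix E: Proof of Theorem 4

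Screening needs at least $K$ iterations. To obtain the term $Q_*$, take the alternating signal of Appendix C. If the changes are never screened, there is nothing to prove. Otherwise, consider the iteration after which both $t_1$ and $t_2$ have an estimate within $\Delta/4$ for the first time. We show that its score is small, and that a small score requires many knots.

*The score is small.* The estimate $t$ of this iteration has gap $x\le3\Delta/2$, and $[t-x,t+x]\subset[t_1-2\Delta,t_1+3\Delta]$. By Kolmogorov's inequality and $\mathcal E\ge1$, with probability at least $3/4$, we have $|W_s-W_{t_1-2\Delta}|\le5\kappa\Delta$ on the latter interval. Then $|\nabla S(t,x)|\le22\kappa\Delta$. By (5) and (7),
$$\hat\lambda\le\bar\lambda:=110\,\kappa\Delta/\sqrt T.$$

*Many knots are present.* Let $\bar A=M^2/\bar\lambda^2=\rho/(110^2\mathcal E)$, which is large when $c$ is small. Let $G$ be the power of two in $(\bar A/128,\bar A/64]$. For each $i$ with $2G\le2^i\le T/4$, cut $(2^i,2^{i+1}]$ into $G$ windows of integer radius $r=2^{i-1}/G$. Since $\kappa\Delta/M=\sqrt{\mathcal E\Delta}\ge1$, the number $J$ of windows satisfies
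$$J\ge G\log_2\frac{T}{8G}\ge G\ln\Big(2+\frac{\kappa\Delta}{M}\Big)\ge cQ_*.$$

The center $s$ of a window satisfies $s<4Gr$, so $4\bar\lambda w(s)<M\sqrt r$. By Lemma 1(a), every window with $|\nabla S(s,r)|\ge M\sqrt r$ must already contain an estimate.

The signal vanishes on these windows. By Lemma 3 and symmetry, each has this property with probability at least $1/12$, independently of the others. When $c$ is small, $J\ge192$. Chebyshev's inequality then shows that at least $J/24$ windows have the property, with probability at least $3/4$. ∎

## Appendix F: Proof of Corollary 2

We may take $\Delta$ to be the exact minimal spacing. Put $e_j=10^8M^2\ln(12K/\alpha)/\kappa_j^2$. By Theorem 3(b) and Lemma 2, each of the following fails with probability at most $\alpha/3$, provided $C$ is large.

1. Every change has an estimate within $\Delta/32$.
2. $\|W_t-W_s\|\le\nu\sqrt{t-s}$ for all integers $0\le s<t\le T$.
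3. $\Gamma(t_j,e_j)\le\kappa_j/10^4$ for all $j$.

We work on the intersection of these events.

*Selection.* By event 2, every significant window contains a change. Let $r$ be the power of two in $(\Delta/16,\Delta/8]$. By event 1, each $t_j$ lies in a window of radius $r$ with $\|\nabla U\|\ge\kappa r/2>4\nu\sqrt r$. This window is significant.

Two significant windows of radius at most $\Delta/8$ intersect if and only if they contain the same change. So exactly one of them is kept for each change, and no larger window can be kept afterwards. There are thus exactly $K$ centers, with $|z_j-t_j|<\Delta/8$, and $\Delta/4\le h\le5\Delta/8$.

*Re-estimation.* The $j$-th sub-signal has length $T'\le5\Delta/4$. It contains only the change $t_j$, at distance at least $\Delta'=\Delta/8$ from its ends. Apply Proposition 1 to it, with one change and $\kappa=\kappa_j$. Since $T'/\Delta'\le10$, the quantities of that proposition satisfy
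$$\gamma_1\ge\gamma_*\ge\kappa_j/10^4,\qquad\lambda_*\ge\kappa_j\sqrt\Delta/50,\qquad\lambda_*/\lambda_1\ge0.4.$$
Event 3 gives (N1). When $C$ is large, $e_j$ satisfies the required bound, and event 2 gives (N2) and (N3). The proposition is deterministic, so the data-dependent end points cause no difficulty. Hence $|\tilde t_j-t_j|\le e_j$. ∎
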